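# Asymptotic minimax risk for sup-norm loss under integral smoothness constraints: Solution via nonconvex optimal recovery

Claude

*Autonomous unpublished manuscript*

**Summary.** A function on $\mathbb R^d$ is observed in Gaussian white noise, directly or after convolution, and one of its derivatives is to be estimated in supremum norm. We find the exact asymptotic minimax risk when smoothness is imposed through an arbitrary family of convex integral constraints, subject to one growth condition. The risk is the error of a nonconvex optimal recovery problem, in which the opponent must trade roughness of the signal against size of the noise. The minimax linear risk is the error of the best linear rule in the same problem, and can be strictly larger. Hölder classes form the case with no trade-off. There we recover Donoho's theorem and prove the optimality for deconvolution which he left open.

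*Mathematics Subject Classifications:* 62G07, 62C20, 60G70, 41A25, 46E30

## 1 Introduction

Donoho (1994), extending Korostelev (1993), evaluated the asymptotic minimax risk in supremum norm over Hölder classes of every order. Three features of his theorem stand out.

(a) The risk is the error $E_0$ of an optimal recovery problem with deterministic noise of size $\varepsilon\sqrt{2\log N}$, where $N$ counts the cells of one bandwidth in the domain.

(b) A linear estimator attains it.

(c) The same constant serves for all reasonable loss functions.

The theorem has been carried over to densities (Korostelev and Nussbaum 1999), anisotropic classes (Bertin 2004) and random designs (Gaïffas 2007). These results keep the Hölder assumption, under which a function may be equally rough everywhere. Under integrated smoothness, rates are known from Donoho et al. (1995). For $L^2$-Sobolev classes, Tsybakov (1998) found sharp adaptive constants and bounds on the cost of adaptation. For deconvolution, Donoho (1994, Sect. 8.1) sketched an upper bound and left its optimality open; Lounici and Nickl (2011) give rates in the density model.

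This paper has three aims.

(A) To replace the Hölder condition by general convex integral constraints, in any dimension and for direct or indirect data, and to identify the optimal recovery problem which then gives the exact risk (Theorems A and B).

(B) To find the exact minimax linear risk in the same generality (Theorem C).

(C) To evaluate the constants (Theorem D). Feature (c) always survives, but (a) and (b) can fail. The risk can be any multiple of $E_0$ between $1/2$ and $1$.

For example, for direct estimation of $f$ on $[0,1]$ under the constraint $\int (f')^2\exp((f')^2)\le1$, the minimax risk is asymptotic to $2^{5/6}3^{-2/3}\varepsilon^{2/3}\sqrt{\log(1/\varepsilon)}$.

## 2 Preliminaries: optimal recovery with a trade-off

Fix $d\ge1$, a multi-index $k$, a number $a\ge0$, and $\beta=m+\alpha$ with $m\ge0$ an integer and $0<\alpha\le1$. Fix also $p\in(1,\infty)$ with
$$\beta':=\beta-|k|-d/p>0 .$$
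A *gauge* is a lower semicontinuous $\Phi:[0,\infty)\to[0,\infty]$ such that $\Phi(0)=0$ and $y\mapsto\Phi(y^{1/p})$ is convex. Let $\boldsymbol\Phi$ be any set of gauges, and put
$$U(v)=\sup\{y:\ v\Phi(y)\le1\text{ for all }\Phi\in\boldsymbol\Phi\}.$$
We assume $0<U(1)<\infty$. Then $U(1/y)^p$, and hence $U(1/y)$, is a positive concave function of $y>0$.

Write $\Delta_uF=F(\cdot+u)-F$. For real $n\ge1$, let $\mathscr F_n$ consist of the continuous $f$ of polynomial growth, with weak derivatives up to order $m$, such that
$$n\int_{\mathbb R^d}\Phi\Big(\frac{|\Delta_u\partial^jf|}{|u|^\alpha}\Big)\le1\qquad\text{for all }\Phi\in\boldsymbol\Phi,\ u\ne0,\ |j|=m. \tag{2.1}$$
The parameter space will be $\mathscr F_1$. Informally, $\mathscr F_n$ holds the shapes which a member of $\mathscr F_1$ can display at $n$ places at once.

The gauge $\infty\cdot1_{(C,\infty)}$ gives the Hölder ball of radius $C$ for every $n$; here any $\beta>|k|$ is allowed, by taking $p$ large. Other choices give Sobolev and Nikol'skii balls, exponential integrability, bounds on all high moments, and intersections of these.

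Define $h\in(0,1)$, $N$ and $\tilde\varepsilon$ by
$$N=h^{-d},\qquad \tilde\varepsilon=\varepsilon\sqrt{2\log N}=h^{\beta+a+d/2}\,U(h^d). \tag{2.2}$$
The solution is unique, since the last expression increases continuously from $0$. Put
$$T(g)=\partial^kg(0),\qquad \|z\|_{-a}^2=(2\pi)^{-d}\int|\omega|^{-2a}|\hat z(\omega)|^2d\omega .$$

Consider the following problem. An opponent chooses
$$n\in[1,N],\qquad g\in\mathscr F_n,\qquad\|z\|_{-a}\le\varepsilon\sqrt{2\log n}.$$
We see only $g+z$ and must recover $T(g)$. The best rule reports the midrange of the values of $T$ compatible with the data. Its worst-case error is therefore
$$E^*=\sup_{1\le n_1,n_2\le N}\operatorname{val}(P_{n_1,n_2}),$$
where
$$(P_{n_1,n_2}):\quad\sup\tfrac12T(g_1-g_2)\quad\text{subject to}\quad\begin{cases}g_1\in\mathscr F_{n_1},\quad g_2\in\mathscr F_{n_2},\\ \|g_1-g_2\|_{-a}\le\varepsilon\big(\sqrt{2\log n_1}+\sqrt{2\log n_2}\big).\end{cases}$$
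Donoho's quantity is $E_0=\sup\{T(g):g\in\mathscr F_1,\ \|g\|_{-a}\le\tilde\varepsilon\}$. Convexity gives $E^*\le E_0$. The choice $n_1=1$, $n_2=N$, $g_2=0$ gives $E^*\ge E_0/2$.

### 2.1 Renormalization

Substitute $f(t)=h^\beta U(h^d)f^\circ(t/h)$. Each gauge becomes $y\mapsto h^d\Phi(U(h^d)y)$, and errors are divided by $h^{\beta-|k|}U(h^d)$. In these *standard units*, $U(1)=1$ and the noise level is
$$\delta=(2\log N)^{-1/2}.$$
The choice $n=N^{x^2}$, $0\le x\le1$, now allows noise of norm $x$.

All proofs use standard units. Constants $c$ may depend on fixed auxiliary objects, but never on $\boldsymbol\Phi$ or $\varepsilon$.

Let $\mathscr H$ be defined like $\mathscr F_1$, with (2.1) replaced by $\|\Delta_u\partial^jf\|_{L^p(Q')}\le|u|^\alpha$ for every translate $Q'$ of the unit cube. Jensen's inequality and $U(1)=1$ give $\mathscr F_n\subset\mathscr F_1\subset\mathscr H$.

### 2.2 Kernels

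Let $\Pi_m$ denote the polynomials of degree at most $m$. Among real Schwartz functions with compactly supported Fourier transform, let
$$\mathscr K=\{\psi:\psi*P=\partial^kP\text{ on }\Pi_m\},\qquad\mathscr N=\{\xi:\xi*P=0\text{ on }\Pi_m\}.$$
Fix such a function $\chi$ with $\hat\chi=1$ near $0$. Then $\mathscr K=\partial^k\chi+\mathscr N$, and $\mathscr K$ is closed under $\psi\mapsto\psi^\tau=\tau^{-d-|k|}\psi(\cdot/\tau)$. Write
$$R_\psi f=\psi*f-\partial^kf,\qquad \mathscr H_0=\{f\in\mathscr H:\partial^j(\chi*f)(0)=0,\ |j|\le m\},$$
so that $\mathscr H=\mathscr H_0+\Pi_m$.

**Lemma 2.1** *For $\psi\in\mathscr K$, the functions $R_\psi f$, $f\in\mathscr H$, are uniformly bounded and uniformly equicontinuous, and*
$$\|R_{\psi^\tau}f\|_{L^\infty(\mathbb R^d)}\le c\tau^{\beta'},\qquad \tau\le1. \tag{2.3}$$
*Members of $\mathscr H_0$ obey $|f(t)|\le c(1+|t|)^{m+1}$. Under locally uniform convergence, $\mathscr H_0$ is compact and $f\mapsto R_\psi f(0)$ is continuous on it.*

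*Proof.* Write $w_\tau=\tau^{-d}w(\cdot/\tau)$. For Schwartz $w$ and $\tau\le1$, Hölder's inequality on unit cubes shows that the $m$-th derivatives of $w_\tau*f$ are $\alpha$-Hölder with constant $c\tau^{-d/p}$. Each $\xi\in\mathscr N$ equals $\xi*w$ for some such $w$. Taylor's formula therefore gives $|\xi_\tau*f|\le c\tau^{\beta-d/p}$.

Take $\xi=\psi^{1/2}-\psi$ and sum over the scales $\tau,\tau/2,\dots$. Since $\psi^\tau*f\to\partial^kf$ in distributions, (2.3) follows. Thus $R_\psi f=(\psi-\psi^\tau)*f+O(\tau^{\beta'})$. The function $\psi-\psi^\tau$ and its derivatives lie in $\mathscr N$, which proves boundedness and equicontinuity.

The same argument with $k=0$ applies to $\chi*f-f$. Also $\partial^j\chi\in\mathscr N$ for $|j|=m+1$, so these derivatives of $\chi*f$ are bounded. This gives the growth bound and local equicontinuity of $\mathscr H_0$. Compactness follows from the Arzelà–Ascoli theorem and weak lower semicontinuity of $L^p$ norms. Finally, $(\psi-\psi^\tau)*f(0)$ is continuous in $f$ by dominated convergence, and $R_\psi f(0)$ is its uniform limit. ∎

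Define
$$b_n(\psi)=\sup_{\mathscr F_n}|R_\psi g(0)|,\qquad b(\psi)=\sup_{\mathscr H}|R_\psi g(0)|,\qquad\sigma(\psi)^2=(2\pi)^{-d}\!\int|\omega|^{2a}|\hat\psi|^2 .$$
Against an opponent who plays $n=N^{x^2}$, the rule $y\mapsto\psi*y(0)$ has worst-case error
$$\operatorname{Err}_x(\psi)=b_{N^{x^2}}(\psi)+x\,\sigma(\psi).$$
The least error of such linear rules is
$$E_L=\inf_{\psi\in\mathscr K}\ \sup_{0\le x\le1}\operatorname{Err}_x(\psi).$$
For any convex combination $w=\sum\mu_ig_i$ with $g_i\in\mathscr F_{n_i}$, the Cauchy–Schwarz inequality gives
$$T(w)\le\sum\mu_ib_{n_i}(\psi)+\sigma(\psi)\|w\|_{-a}. \tag{2.4}$$

There are constants $c_0,c_1>0$ such that
$$c_0\le E^*\le E_L\le1/c_0,\qquad\text{and}\qquad w\in\mathscr H,\ T(w)\ge c_0/2\ \Rightarrow\ \|w\|_{-a}\ge c_1. \tag{2.5}$$
For the lower bound, test $E_0$ on a small multiple of a smooth bump with enough vanishing moments and support of volume at most $1/2$. For the upper bound, use any fixed kernel. The implication follows from $T(w)\le c\tau^{\beta'}+\sigma(\psi^\tau)\|w\|_{-a}$.

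### 2.3 Localization

Call $\mathscr D$ a *bounded family of bumps* if its members are smooth, are supported in one ball, have uniformly bounded derivatives of each order, and have vanishing moments up to order $\lceil a\rceil$. The next lemma cuts a bump out of a function at almost no cost, for all gauges at once. It is proved in the Appendix.

**Lemma 2.2** *For each $\eta\in(0,1)$ there are linear operators $\Lambda_\nu$, $\nu=1,2,\dots$, vanishing on $\Pi_m$, and numbers $L_\nu$, with the following properties.*

(i) *$\Lambda_\nu\mathscr H$ is a bounded family of bumps. The map $\Lambda_\nu$ is continuous from $\mathscr H_0$ into $C^\infty$, and for the norm $\|\cdot\|_{-a}$.*

(ii) *$\limsup_\nu\sup_{f\in\mathscr H}|R_\psi(\Lambda_\nu f-f)(0)|\le\eta\, b(\psi)$ for each $\psi\in\mathscr K$.*

(iii) *$\|\Lambda_\nu z-z\|_{-a}\to0$ whenever $\|z\|_{-a}<\infty$.*

(iv) *For any $\boldsymbol\Phi$, any $f\in\mathscr F_1$, signs $s_l$, and points $t_1,\dots,t_n$ at mutual distances at least $L_\nu$,*
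$$\frac1n\sum_{l=1}^ns_l\,\Lambda_\nu[f(\cdot+t_l)]\in(1+\eta)\mathscr F_n .$$
*Also $\Lambda_\nu\mathscr F_n\subset(1+\eta)\mathscr F_n$ for every real $n\ge1$.*

### 2.4 Nearly optimal kernels and nearly hardest bumps

We need a uniform, compactly supported form of the duality of optimal recovery (compare Micchelli and Rivlin 1977).

**Proposition 2.3** *Given $\eta>0$ and an integer $J$, there are a finite set $\Psi\subset\mathscr K$ and a convex bounded family of bumps $\mathscr D$ with this property. For all $\boldsymbol\Phi$ with $U(1)=1$, all $n_1,\dots,n_J\ge1$, all probability vectors $\mu$ and all $e\in[0,1]$, there exist $\psi\in\Psi$ and $g_i\in\mathscr F_{n_i}\cap\mathscr D$ such that $w=\sum\mu_ig_i$ satisfies*
$$\|w\|_{-a}\le e,\qquad T(w)\ge\sum\mu_ib_{n_i}(\psi)+e\,\sigma(\psi)-\eta .$$

*Proof.* The nonempty closed convex symmetric subsets $G$ of $\mathscr H_0$ form a compact space in the Hausdorff metric. On it $b_G(\psi)=\max_{g\in G}R_\psi g(0)$ is continuous. It equals $b_n(\psi)$ when $G$ is the closure of $\mathscr F_n\cap\mathscr H_0$. By compactness, it suffices to find one kernel and one bounded family which serve in a neighbourhood of a given point $(G_1,\dots,G_J,\mu,e)$.

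Let $V=\inf_{\mathscr K}\{\sum\mu_ib_{G_i}(\psi)+e\sigma(\psi)\}$. The expression in braces is the maximum of
$$T(g)-\psi*(g-z)(0),\qquad g=\sum\mu_ig_i, \tag{2.6}$$
over $g_i\in G_i$ and over the weakly compact ball $\|z\|_{-a}\le e$.

For a function affine in each of two variables ranging over convex sets, and continuous in the one being maximized over a compact set, infimum and maximum commute (Fan 1953). Hence one choice of $(g_i)$ and $z$ makes (2.6) at least $V$ for all $\psi\in\mathscr K$. This forces $\xi*(g-z)(0)=0$ for all $\xi\in\mathscr N$. The Fourier transform of $g-z$ then annihilates every test function whose derivatives up to order $m$ vanish at $0$. So $g-z\in\Pi_m$, and therefore $z\in\mathscr H$ and $T(z)\ge V$.

Choose $\psi$ within $\eta/4$ of the infimum. If $e=0$, then $V=0$, and the zero bumps serve nearby.

If $e>0$, apply Lemma 2.2 with a small $\eta'$. Since $T(f)=\psi*f(0)-R_\psi f(0)$, parts (ii) and (iii) give a $\Lambda=\Lambda_\nu$ with
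$$\|\Lambda z\|_{-a}<(1+\eta')e,\qquad T(\Lambda z)>V-2\eta'b(\psi).$$
Here $\Lambda z=\sum\mu_i\Lambda g_i$. For nearby data $(\mathscr F_{n_i},\mu',e')$, choose $g_i'\in\mathscr F_{n_i}\cap\mathscr H_0$ near $g_i$. By (i), the strict inequalities persist for $\sum\mu_i'\Lambda g_i'$ and $e'$. By (iv), the bumps $\Lambda g_i'/(1+\eta')$ lie in $\mathscr F_{n_i}$. They have the required properties if $\eta'$ is small enough. ∎

## 3 Statistical estimation in supremum norm

We observe
$$Y(dt)=(K*f)(t)\,dt+\varepsilon W(dt),\qquad t\in\mathbb R^d, \tag{3.1}$$
with $f\in\mathscr F_1$ and $W$ white noise. Here $K$ is a fixed finite signed measure with finite absolute moments of all orders. We assume that $\hat K$ has no zeros and that $|\omega|^a|\hat K(\omega)|\to1$ as $|\omega|\to\infty$. Direct observation is the case where $K$ is the unit mass at $0$ and $a=0$.

Let $\ell\ge0$ be continuous and nondecreasing, with $\ell(y)\le c\exp(cy^2)$ for some $c$. With $\|\cdot\|_\infty$ the supremum over $[0,1]^d$, define
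$$\mathscr M^*=\inf_{\hat T}\ \sup_{f\in\mathscr F_1}E\,\ell\Big(\frac{\|\hat T-\partial^kf\|_\infty}{E^*}\Big).$$
Limits are taken as $h\to0$. For fixed $\boldsymbol\Phi$ this means $\varepsilon\to0$, but $\boldsymbol\Phi$ may also vary arbitrarily with $\varepsilon$.

**Theorem A.** *We have $\limsup\mathscr M^*\le\ell(1)$. The bound is attained by the midrange estimator of Sect. 4.3, with its tolerance tending to zero slowly enough.*

**Theorem B.** *We have $\liminf\mathscr M^*\ge\ell(1)$. Indeed, for every $\eta>0$,*
$$\inf_{\hat T}\sup_{f\in\mathscr F_1}P\{\|\hat T-\partial^kf\|_\infty\ge(1-\eta)E^*\}\to1 .$$

The reason for the trade-off is that $f$ is chosen before the noise. A shape which $f$ can display at only $n$ places meets only the largest of $n$ noise values, of size $\varepsilon\sqrt{2\log n}$.

In standard units, (3.1) has noise level $\delta$, and the loss is taken over $Q=[0,1/h]^d$, of volume $N$. The measure $K$ becomes $K^h$, with $\hat K^h(\omega)=h^{-a}\hat K(\omega/h)$. Our assumptions give
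$$c^{-1}(h+|\omega|)^{-a}\le|\hat K^h(\omega)|\le c(h+|\omega|)^{-a},\qquad|\omega|^a|\hat K^h(\omega)|\to1, \tag{3.2}$$
the convergence being uniform outside each neighbourhood of $0$.

## 4 An upper bound via midranges

A *cell* is an integer translate of $[0,1]^d$.

### 4.1 Counting the cells of large bias

**Lemma 4.1** *Given $\psi\in\mathscr K$ and $\eta>0$, there is $M$, independent of $\boldsymbol\Phi$, such that for all $f\in\mathscr F_1$ and $n\ge1$, at most $Mn$ cells contain a point where $|R_\psi f|>b_n(\psi)+\eta$.*

*Proof.* Choose $\eta'$ with $3\eta'b(\psi)<\eta$. Apply Lemma 2.2 with $\eta'$, and fix $\nu$ so that the supremum in (ii) is at most $2\eta'b(\psi)$.

Suppose the conclusion fails, with $M$ large in terms of $L_\nu$. Then we can select $\lceil n\rceil$ offending points $t_l$ at mutual distances at least $L_\nu$. Let $s_l$ be the sign of $R_\psi f(t_l)$, and let $g$ be the average in (iv). Then $g\in(1+\eta')\mathscr F_n$, whereas
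$$R_\psi g(0)>b_n(\psi)+\eta-2\eta'b(\psi)>(1+\eta')b_n(\psi).$$
This is a contradiction. ∎

### 4.2 Noise on a given number of cells

For $\psi\in\mathscr K$, convolve the data with the Schwartz function whose Fourier transform is $\hat\psi/\hat K^h$. The result is
$$X_\psi=\psi*f+\delta Z_\psi ,$$
where $Z_\psi$ is a smooth stationary centred Gaussian field. By (3.2) its variance $\sigma_h^2$ tends to $\sigma(\psi)^2$, and its derivatives have bounded variances. Sobolev's inequality then gives $E\sup_{\rm cell}|Z_\psi|\le c$.

Borell's inequality (Adler and Taylor 2007, Chap. 2) says that this supremum exceeds its mean by $y$ with probability at most $\exp(-y^2/2\sigma_h^2)$. Thus
$$P\{\delta\sup_{\rm cell}|Z_\psi|>c\delta+y\}\le N^{-y^2/\sigma_h^2},\qquad y>0. \tag{4.1}$$

**Proposition 4.2** *Fix a finite $\Psi\subset\mathscr K$, $\eta>0$ and an integer $I\ge1$, and put $x_i=i/I$. With probability tending to one, uniformly over $\mathscr F_1$, for every $t\in Q$ there is $i\in\{0,\dots,I\}$ such that*
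$$|X_\psi(t)-\partial^kf(t)|\le\operatorname{Err}_{x_i}(\psi)+\sigma(\psi)/I+2\eta\qquad\text{for all }\psi\in\Psi .$$

*Proof.* Define the level of a cell as the largest $i\le I$ such that $|R_\psi f|\le b_{N^{x_i^2}}(\psi)+\eta$ on the cell, for all $\psi\in\Psi$. The value $i=0$ always qualifies. Levels depend on $f$ but not on the noise.

At most $cN^{(x_i+1/I)^2}$ cells of level $i$ meet $Q$. For $i<I$ this is Lemma 4.1, and for $i=I$ it is trivial. By (4.1) and the union bound, with probability tending to one,
$$\delta|Z_\psi|\le(x_i+1/I)\sigma(\psi)+\eta$$
on all these cells, for all $i$ and $\psi$. Adding the bias bound proves the claim. ∎

### 4.3 The estimator

Fix a tolerance $\eta>0$, and take $\Psi$ from Proposition 2.3 with $J=2$. Apply that proposition with equal weights, $n_1=N^{x^2}$, $n_2=N^{y^2}$ and $e=(x+y)/2$. The pair $(g_1,-g_2)$ is feasible for $(P_{n_1,n_2})$, so
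$$\min_{\psi\in\Psi}\{\operatorname{Err}_x(\psi)+\operatorname{Err}_y(\psi)\}\le2E^*+2\eta\qquad\text{for all }x,y\in[0,1]. \tag{4.2}$$
Choose $I$ with $\sigma(\psi)/I\le\eta$ on $\Psi$, and form the set
$$\mathscr I(t)=\bigcup_{i=0}^I\ \bigcap_{\psi\in\Psi}\big\{\theta:\ |\theta-X_\psi(t)|\le\operatorname{Err}_{x_i}(\psi)+3\eta\big\}.$$
The *midrange estimator* is
$$\hat T(t)=\tfrac12\big(\min\mathscr I(t)+\max\mathscr I(t)\big).$$
If $\mathscr I(t)$ is empty, use $X_{\psi_0}(t)$ for a fixed $\psi_0\in\Psi$.

By (4.2), $\mathscr I(t)$ has diameter at most $2E^*+8\eta$. By Proposition 4.2, with probability tending to one it contains $\partial^kf(t)$ for all $t\in Q$. On that event the loss is at most $E^*+4\eta$.

### 4.4 Tails of the loss

For every outcome, $|\hat T-X_{\psi_0}|\le c$. So the loss is at most $c+\delta\sup_Q|Z_{\psi_0}|$. By (4.1) it exceeds $c'+y$ with probability at most $N^{-y^2/c'}$, for a suitable $c'$.

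Since $E^*\ge c_0$, the variables $\ell(\text{loss}/E^*)$ have uniformly bounded second moments for small $h$. Hence $\limsup\mathscr M^*\le\ell(1+4\eta/c_0)$. Letting $\eta\to0$ proves Theorem A.

## 5 Lower bounds via arrangements of two bumps

We place two different bumps, in unequal numbers, on a lattice of sites, and show that their arrangement cannot be recovered.

### 5.1 Superposition

**Lemma 5.1** *Let $g_l\in\mathscr F_{n_l}$ be finitely many bumps supported in the ball of radius $\rho$ about $0$. Let the points $t_l$ be at mutual distances at least $2\rho(2+2^{1/\alpha})$. If $0<\theta\le1$ and $\theta\sum1/n_l\le1$, then $\theta\sum g_l(\cdot-t_l)\in\mathscr F_1$.*

*Proof.* Fix $\Phi$ and $|j|=m$. Put $G_l=\partial^jg_l(\cdot-t_l)$ and $F=\sum G_l$. By convexity it is enough to show that $\int\Phi(|\Delta_uF|/|u|^\alpha)\le\sum1/n_l$.

If $|u|\le2\rho\,2^{1/\alpha}$, the functions $\Delta_uG_l$ have disjoint supports, and the integrals add. For larger $u$, convexity bounds the integral by
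$$\int\Phi(2|F|/|u|^\alpha)\le\sum_l\int\Phi\big(|G_l|/(2\rho)^\alpha\big).$$
The $l$-th term is at most $1/n_l$, by (2.1) with a shift of length $2\rho$. ∎

**Lemma 5.2** *Let $\mathscr D$ be a bounded family of bumps and $\eta>0$. For all large $L$ and small $h$, all $w\in\mathscr D$, and distinct points $t_l\in L\mathbb Z^d$,*
$$\Big\|\sum\theta_l\,K^h*w(\cdot-t_l)\Big\|_2\le(\|w\|_{-a}+\eta)\Big(\sum\theta_l^2\Big)^{1/2}.$$

*Proof.* By Plancherel's formula and periodization, the squared left side is at most $\sum\theta_l^2$ times
$$\sup_\omega\ L^{-d}\sum_{j\in\mathbb Z^d}|\hat K^h\hat w|^2(\omega+2\pi j/L).$$
Uniformly in $w$, $\hat w$ is rapidly decreasing and is $O(|\omega|^{a+1})$ at $0$. By (3.2), $|\hat K^h\hat w|^2$ therefore converges to $|\omega|^{-2a}|\hat w|^2$ uniformly, even after multiplication by $(1+|\omega|)^{d+1}$. The limits are equicontinuous and decay uniformly. Their Riemann sums thus converge uniformly to $\|w\|_{-a}^2$ as $L\to\infty$. ∎

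### 5.2 Recovering a subset

The following threshold is familiar from exact support recovery; compare Butucea et al. (2018).

**Proposition 5.3** *Let $S$ be a uniformly random $N_1$-subset of $\{1,\dots,N_1+N_2\}$. Observe $y_l=\gamma1_S(l)+z_l$, with $\gamma>0$ and independent standard normal $z_l$. If*
$$\sqrt{2\log N_1}+\sqrt{2\log N_2}-\gamma\to\infty,$$
*then $\sup_{\hat S}P\{\hat S=S\}\to0$.*

*Proof.* The Bayes rule selects the $N_1$ largest observations. It succeeds only if $\gamma\ge\max_S(-z_l)+\max_{S^c}z_l$. The maximum of $n$ standard normals is $\sqrt{2\log n}+O_P(1)$, uniformly in $n\ge1$. ∎

### 5.3 The hardest arrangement

Fix a small $\eta$. Choose $x\le y$ in $[0,1]$ with $\operatorname{val}(P_{N^{x^2},N^{y^2}})\ge E^*-\eta$. Proposition 2.3 and (2.4) give bumps $g_1\in\mathscr F_{N^{x^2}}\cap\mathscr D$ and $g_2\in\mathscr F_{N^{y^2}}\cap\mathscr D$ whose average $w$ satisfies
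$$T(w)\ge E^*-2\eta,\qquad\|w\|_{-a}\le(x+y)/2 .$$
By (2.5), $y\ge(x+y)/2\ge c_1$.

Take $L$ large enough for Lemma 5.1, and for Lemma 5.2 with $\eta c_1$ in place of $\eta$. Put
$$N_1=\max\{1,\lfloor N^{x^2}/\log N\rfloor\},\qquad N_2=\lfloor N^{y^2}/\log N\rfloor .$$
For small $h$ we can choose $N_1+N_2$ sites $t_l$ in $L\mathbb Z^d\cap Q$. For each set $S$ of $N_1$ sites, let
$$f_S=(1-\eta)\Big[\sum_{l\in S}g_1(\cdot-t_l)-\sum_{l\notin S}g_2(\cdot-t_l)\Big].$$
Since $N_1N^{-x^2}+N_2N^{-y^2}\le1+o(1)$, Lemma 5.1 gives $f_S\in\mathscr F_1$. For $S\ne S'$, the functions $\partial^kf_S$ and $\partial^kf_{S'}$ differ by $2(1-\eta)T(w)$ at some site. An estimate with loss below $(1-\eta)T(w)$ therefore identifies $S$.

Up to a known function, $f_S$ is $2(1-\eta)\sum_Sw(\cdot-t_l)$. Let $\Gamma$ be the Gram matrix of the functions $K^h*w(\cdot-t_l)$. The integrals of these functions against $Y$ are sufficient for $S$. After subtraction of known terms, their law is
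$$\mathcal N\big(2(1-\eta)\Gamma1_S,\ \delta^2\Gamma\big). \tag{5.1}$$
By Lemma 5.2, $\Gamma\le\lambda^2\,\mathrm{Id}$ with $\lambda=(1+\eta)(x+y)/2$.

Let $\mathbf y$ be the data of Proposition 5.3, with $\gamma=2(1-\eta)\lambda/\delta$. Then $(\delta/\lambda)\Gamma\mathbf y$ has the mean in (5.1) and covariance $\delta^2\Gamma^2/\lambda^2\le\delta^2\Gamma$. Adding independent Gaussian noise reproduces (5.1). So $S$ is no easier to recover from $Y$ than from $\mathbf y$. Finally,
$$\delta\big(\sqrt{2\log N_1}+\sqrt{2\log N_2}-\gamma\big)=\eta^2(x+y)-o(1)\ge2\eta^2c_1-o(1).$$

By Proposition 5.3, under the uniform prior on $S$, every estimator has loss at least $(1-\eta)(E^*-2\eta)$ with probability tending to one. As $\eta$ is arbitrary and $E^*\ge c_0$, Theorem B follows.

## 6 Linear estimators

Call an estimator *linear* if it has the form $\hat T(t)=v_0(t)+\int\Omega(t,u)Y(du)$, with $v_0$ and $\Omega$ nonrandom and $\Omega(t,\cdot)\in L^2$. It need not be a convolution.

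**Theorem C.**
$$\inf_{\hat T\text{ linear}}\ \sup_{f\in\mathscr F_1}E\|\hat T-\partial^kf\|_\infty\sim E_L .$$
*Hence, for this loss, linear estimators are asymptotically minimax if and only if $E_L/E^*\to1$.*

### 6.1 A finite game

Fix a small $\eta$, and let $I=\lceil1/\eta\rceil$ and $x_i=i/I$. Take $\Psi$ and $\mathscr D$ from Proposition 2.3 with $J=I+1$. Consider the matrix game with payoff $\operatorname{Err}_{x_i}(\psi)$. Let $V$ be its value, and let $(\lambda_\psi)$ and $(\mu_i)$ be optimal mixed strategies.

Put $\bar\psi=\sum\lambda_\psi\psi$. The row $x_I=1$ shows that $\sum\lambda_\psi\sigma(\psi)\le V$. By convexity, and because $b_n$ decreases in $n$, we get $E_L\le(1+\eta)V$. By Proposition 4.2 and the argument of Sect. 4.4, the estimator $X_{\bar\psi}$ has risk at most $(1+\eta)V+2\eta+o(1)$.

Put $\bar x=\sum\mu_ix_i$. Proposition 2.3 gives $g_i\in\mathscr F_{N^{x_i^2}}\cap\mathscr D$ such that $w=\sum\mu_ig_i$ has $\|w\|_{-a}\le\bar x$ and $T(w)\ge V-\eta$. By (2.4), $T(w)\le E_L$. Thus $V$, $T(w)$ and $E_L$ agree up to $O(\eta)$. This proves the upper bound, and (2.5) gives $\bar x\ge c_1$.

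### 6.2 The lower bound

Let a linear estimator have maximal risk $\mathscr R$; we may assume $\mathscr R\le1/c_0$. By symmetry of $\mathscr F_1$ and convexity of the norm, we may also take $v_0=0$. Choose $L$ as in Sect. 5.3. For the sites $t_l\in L\mathbb Z^d\cap Q$, write
$$\Omega_l=\Omega(t_l,\cdot),\qquad Z_l=\delta\int\Omega_l\,dW,\qquad\zeta^i_{ll'}=\langle\Omega_l,K^h*g_i(\cdot-t_{l'})\rangle .$$

The risk at $f=0$ gives $\|\Omega_l\|_2^2=O(\log N)$. Hence $\sum_{l'}(\zeta_{ll'}^i)^2=O(\log N)$, by Lemma 5.2. The risk at $f=g_i(\cdot-t_l)$ gives $|\zeta^i_{ll}-T(g_i)|\le\mathscr R$.

By the pigeonhole principle, there are numbers $\zeta^i$ such that a fixed fraction of the sites have $|\zeta^i_{ll}-\zeta^i|\le\eta$ for all $i$. Join two of these sites if some $|\zeta^i_{ll'}|$ or $|\zeta^i_{l'l}|$ exceeds $\eta$. The resulting graph has average degree $O(\log N)$. By Turán's theorem it has an independent set $S$ of size at least $N/(c\log N)$.

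Put $\zeta=\sum\mu_i\zeta^i$ and $v=(\zeta-2\eta)_+/((1+\eta)\bar x)$. For $l\ne l'$ in $S$, the inner product of $\Omega_l-\Omega_{l'}$ with $K^h*[w(\cdot-t_l)-w(\cdot-t_{l'})]$ is at least $2\zeta-4\eta$. Lemma 5.2 then gives $\|\Omega_l-\Omega_{l'}\|_2\ge\sqrt2\,v$.

The Sudakov–Fernique inequality (Adler and Taylor 2007, Chap. 2) says that, of two centred Gaussian vectors, the one whose increments all have larger variance has the larger expected maximum. Comparison with independent variables gives
$$E\max_{l\in S'}Z_l\ge v\delta\sqrt{2\log|S'|}-o(1)\qquad\text{for nonempty }S'\subset S. \tag{6.1}$$

We claim that, for each $i$,
$$\mathscr R\ge T(g_i)-\zeta^i+vx_i-2\eta-o(1). \tag{6.2}$$
For $i=0$ this follows from the bound on $\zeta^0_{ll}$.

For $i\ge1$, choose $\lfloor\sqrt{\log N}\rfloor$ disjoint groups in $S$, each of $\lfloor N^{x_i^2}/\log^2N\rfloor$ sites. Let $f=\sum s_lg_i(\cdot-t_l)$, summed over these sites, with independent fair signs $s_l$. Lemma 5.1 gives $f\in\mathscr F_1$.

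Let $l_j$ maximize $Z_l$ in group $j$, and let $j^*$ be the first $j$ with $s_{l_j}=-1$. Given $W$, the event $j^*=j$ has probability $2^{-j}$. It fixes $j$ signs and leaves the others fair. The conditional mean of the error at $t_{l_j}$ is therefore at least
$$T(g_i)-\zeta^i-j\eta+Z_{l_j}.$$
Summing with weights $2^{-j}$ and using (6.1) proves (6.2).

Now average (6.2) with the weights $\mu_i$. Since $|\zeta|\le T(w)+\mathscr R+\eta$,
$$\mathscr R\ge T(w)-\zeta+v\bar x-2\eta-o(1)\ge E_L-O(\eta)-o(1).$$
Theorem C follows.

## 7 Evaluation of the constants

### 7.1 Classes with a limiting profile

Let $\mathscr F^\infty$ be the unit Hölder ball, and put
$$A=\sup\{T(g):g\in\mathscr F^\infty,\ \|g\|_{-a}\le1\},\qquad r=\frac{\beta-|k|}{\beta+a+d/2}.$$
For $d=1$ and $a=0$, $A$ is Donoho's constant.

**Theorem D.** *Suppose that, in the original units, $U(N^{x^2-1})/U(N^{-1})\to H(x)$ for each $x\in[0,1]$, with $H$ continuous. Then*
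$$E^*\sim\kappa\,A\,U(1/N)^{1-r}\tilde\varepsilon^{\,r},\qquad E_L\sim\kappa_L\,A\,U(1/N)^{1-r}\tilde\varepsilon^{\,r}.$$
*Here*
$$\kappa=\max_{0\le x,y\le1}\Big(\frac{x+y}2\Big)^r\Big(\frac{H(x)+H(y)}2\Big)^{1-r},$$
*and $\kappa_L$ is the maximum of $\bar x^r\bar H^{1-r}$ over points $(\bar x,\bar H)$ in the convex hull of the graph of $H$. The same formula with factor $1$ holds for $E_0$.*

*Proof.* Let $b_\infty(\psi)$ be the maximal bias over $\mathscr F^\infty$. Proposition 2.3, applied to this class, gives a kernel with $b_\infty+\sigma\le A+\eta$ and a feasible bump with $T(g)\ge A-\eta$. The product $(b_\infty/(1-r))^{1-r}(\sigma/r)^r$ is at most $b_\infty+\sigma$ and is unchanged by $\psi\mapsto\psi^\tau$.

Given $\bar x,\bar H>0$, put $D=\bar x^r\bar H^{1-r}$. Renormalization thus yields a kernel $\psi$ and a bump $g\in\mathscr F^\infty$ with
$$\bar Hb_\infty(\psi)\le(1-r)(A+\eta)D,\qquad\bar x\,\sigma(\psi)\le r(A+\eta)D, \tag{7.1}$$
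$$\bar H\|g\|_{-a}\le\bar x,\qquad\bar H\,T(g)\ge(A-\eta)D. \tag{7.2}$$

In standard units $U(N^{x^2})\to H(x)$, uniformly by monotonicity. In particular $U(2)\to1$. Concavity of $U(1/\cdot)$ then gives $U(v)\to1$ for each fixed $v\le1$. Hence $U(vN^{x^2})\to H(x)$ uniformly in $x$.

By Jensen's inequality, the moving average of a member of $\mathscr F_n$ over cubes of volume $v$ lies in $U(nv)\mathscr F^\infty$. By Lemma 2.1, for small $v$ this averaging changes the bias uniformly little. So, for each fixed $\psi$,
$$\operatorname{Err}_x(\psi)\le H(x)b_\infty(\psi)+x\sigma(\psi)+o(1)\quad\text{uniformly in }x. \tag{7.3}$$

Apply (7.1) at the midpoints in the definition of $\kappa$, slightly increasing any zero coordinate. By compactness, finitely many kernels suffice. Then (2.4) and (7.3) give $\limsup E^*\le A\kappa$.

At the point $(\bar x,\bar H)$ attaining $\kappa_L$, optimality gives $rx/\bar x+(1-r)H(x)/\bar H\le1$ for all $x$. So (7.1) and (7.3) give $\limsup E_L\le A\kappa_L$.

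Conversely, let $(\bar x,\bar H)=\sum\mu_i(x_i,H(x_i))$ with all $x_i<1$, and take $g$ from (7.2). If its support has volume $v$, then $U(2vn)g\in\mathscr F_n$. Hence
$$g_i=(H(x_i)-o(1))_+\,g\in\mathscr F_{N^{x_i^2}}.$$
With two equal weights, $(g_1,-g_2)$ is feasible in the definition of $E^*$. With general weights, (2.4) bounds $E_L$ from below. Continuity of $H$ gives the matching lower bounds.

For $E_0$, use the same kernel and bump with $\bar x=\bar H=1$ and $n=1$. ∎

### 7.2 Examples

*Hölder classes.* Here $U\equiv C$, $H\equiv1$ and $\kappa=\kappa_L=1$.

**Corollary** *Over the Hölder ball of radius $C$, for all $d\ge1$, $a\ge0$ and $\beta>|k|$,*
$$\inf_{\hat T}\sup_fE\|\hat T-\partial^kf\|_\infty\sim A\,C^{1-r}\Big(\frac{4d\,\varepsilon^2\log(1/\varepsilon)}{2\beta+2a+d}\Big)^{r/2},$$
*and linear estimators attain this risk.*

For $a=0$ this is Donoho's result. For $a>0$ it answers, for the kernels of Sect. 3, the question of optimality raised in his Sect. 8.1. The exponent printed there should read $(2\beta-2k)/(2\beta+2a+1)$.

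*Exponential integrability.* Let $\Phi(y)=(y/C)^p\exp((y/C)^q)$ with $q>0$. Then
$$U(1/N)\sim C(\log N)^{1/q},\qquad H(x)=(1-x^2)^{1/q}.$$
For $q\ge1$ the profile is concave. Linear estimators are then asymptotically minimax, with
$$\kappa=\kappa_L=\theta^{r/2}(1-\theta)^{(1-r)/q}<1,\qquad\theta=\frac{qr}{qr+2(1-r)} .$$
The example of the Introduction has $d=\beta=C=1$, $p=q=2$, $r=\theta=2/3$ and $A=(3/2)^{1/3}$.

As $q\to\infty$, $\kappa\to1$. As $q\to0$, the graph of $H$ tends to the two unit segments on the axes, so that
$$\kappa\to\tfrac12,\qquad\kappa_L\to r^r(1-r)^{1-r}. \tag{7.4}$$
Thus every factor in $(1/2,1)$ occurs for a fixed class. If $r\ne1/2$ and $q$ is small, linear estimators are strictly suboptimal.

*Powers.* If $\Phi(y)=(y/C)^q$, where $q$ varies so that $(\log N)/q\to\lambda<\infty$, Theorem D applies with $H(x)=e^{-\lambda x^2}$.

For the fixed power $\Phi(y)=(y/C)^p$ we have $\mathscr F_n=n^{-1/p}\mathscr F_1$. This class renormalizes exactly, with $\beta-d/p$ in place of $\beta$ in $r$. So (7.1) and (7.2) hold with $\mathscr F_1$ in place of $\mathscr F^\infty$. They give $E^*=\kappa E_0$ and $E_L=\kappa_LE_0$ exactly, for the profile $N^{-x^2/p}$. The limits are again (7.4).

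## 8 Discussion

### 8.1 Comparison to earlier work

The calibration of white noise against deterministic noise, and the use of renormalization, come from Donoho (1994). The hypercubes used by him and by Korostelev correspond to $n_1=n_2=N$ and $g_2=-g_1$ in $(P_{n_1,n_2})$. What is added here is the coupling of signal and noise through $n$, together with the counting bound of Lemma 4.1, which shows that two bumps in unequal numbers are always hardest.

For fixed $n_1,n_2$, our optimization problem is a between-class modulus of continuity. Cai and Low (2004) introduced such moduli in their study of linear functionals. Intersecting intervals from several kernels goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). The Appendix combines the classical cutoff after subtraction of a polynomial (see Hajłasz and Kałamajska 1995) with De Giorgi's device of averaging over disjoint annuli.

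### 8.2 Open directions

Our data cover all of $\mathbb R^d$, as in Donoho's Theorems A and B. Boundary effects and sampled data are not treated. The estimator uses $\boldsymbol\Phi$, and the exact cost of not knowing the constraints remains to be found.

## Appendix: proof of Lemma 2.2

*Construction.* Write $B(R)$ for the ball of radius $R$ about $0$. Fix three smooth functions:

- a cutoff $0\le\theta\le1$, equal to $1$ on $B(1)$ and supported in $B(2)$;
- a function $\varphi$ supported in $B(1)$, with integral $1$ and vanishing moments of orders $1,\dots,\max(m,\lceil a\rceil)$;
- a probability density $\varrho$ supported in $B(1)$.

Subscripts on $\varphi$ and $\varrho$ denote $L^1$-normalized dilations. Let $P_Rf$ be the Taylor polynomial of degree $m$ of $\varphi_R*f$ at $0$. For a large integer $J$, put
$$T_Rf=\theta(\cdot/R)(f-P_Rf),\qquad S_Rf=T_Rf-\varphi_{JR}*T_Rf .$$
Let $\bar T$ and $\bar S$ be their averages over $R=8\nu,8^2\nu,\dots,8^J\nu$. Define
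$$\Lambda_\nu f=\varrho_{1/\nu}*\bar Sf,\qquad L_\nu=7\cdot8^J\nu .$$

This operator vanishes on $\Pi_m$. It is continuous from locally uniform convergence into the smooth functions supported in a fixed ball. The factor $1-\hat\varphi(JR\omega)$ supplies the vanishing moments, and with them continuity for $\|\cdot\|_{-a}$. Since $\mathscr H_0$ is compact, (i) follows.

*Proof of (iv).* For a finite list $F=(F_l)$ of functions, put
$$\|F\|=\inf\Big\{y>0:\ \sum_l\int\Phi(|F_l|/y)\le1\text{ for all }\Phi\in\boldsymbol\Phi\Big\}.$$
This norm is monotone and translation invariant, and obeys Minkowski's integral inequality. Since $\Phi(y^{1/p})$ is convex, $F\mapsto\||F|^{1/p}\|^p$ is also a norm. Hence
$$\Big\|\sum_iF^{(i)}\Big\|^p\le\sum_i\|F^{(i)}\|^p\quad\text{for disjointly supported }F^{(i)}. \tag{A.1}$$

Let $f_l=f(\cdot+t_l)$ and $e_l=f_l-P_Rf_l$. Below, an expression indexed by $l$ stands for the whole list. Constants do not depend on $J$, $R$, $n$ or $\boldsymbol\Phi$. The balls $t_l+B(3R)$ are disjoint, so $\|1_{B(3R)}F(\cdot+t_l)\|\le\|F\|$ for any single function $F$.

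We first show that
$$\|1_{B(3R)}\partial^ie_l\|\le cR^{\beta-|i|},\qquad|i|\le m. \tag{A.2}$$
Taylor's formula with integral remainder, the moment conditions and Minkowski's inequality give $\|\partial^i(f-\varphi_R*f)\|\le cR^{\beta-|i|}$. For the remaining part $\varphi_R*f_l-P_Rf_l$, set
$$M(t)=R^{-d}\sum_{|j|=m}\int_{|u|\le7R}|\Delta_u\partial^jf(t)|\,du,\qquad\text{so that }\|M\|\le cR^\alpha .$$
Since $\nabla\varphi_R$ has integral zero,
$$|\nabla^{m+1}(\varphi_R*f_l)(t')|\le cR^{-1}M(t_l+t)$$
for all $t'\in B(3R)$ and almost all $t\in B(3R)$. By Taylor's formula, the $i$-th derivative of the remaining part is at most $cR^{m-|i|}M(t_l+t)$ on $B(3R)$. This proves (A.2).

Now fix $u$ and $|j|=m$. By (A.2) and Leibniz's rule,
$$\|\partial^jT_Rf_l\|\le cR^\alpha . \tag{A.3}$$
Write $\partial^jT_Rf_l=\theta(\cdot/R)\partial^je_l+G_l$. The term $G_l$ is supported in $R\le|t|\le2R$, and $\|\nabla G_l\|\le cR^{\alpha-1}$ by (A.2). Since $\partial^jP_Rf_l$ is constant,
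$$\Delta_u\partial^jT_Rf_l=\theta(\cdot/R)\,\Delta_u\partial^jf_l+D_{R,l},$$
where
$$D_{R,l}=\Delta_u[\theta(\cdot/R)]\,\partial^je_l(\cdot+u)+\Delta_uG_l .$$
If $R\ge2|u|$, then $D_{R,l}$ is supported in $R/2\le|t|\le5R/2$, and $\|D_{R,l}\|\le c|u|R^{\alpha-1}\le c|u|^\alpha$.

Average over the $J$ values of $R$. There are three contributions.

- For $R\ge2|u|$, the main terms contribute at most $|u|^\alpha$.
- The corresponding $D_{R,l}$ have disjoint supports. By (A.1) they contribute at most $cJ^{1/p-1}|u|^\alpha$.
- The values $R<2|u|$ contribute at most $cJ^{-1}|u|^\alpha$, by (A.3) and a geometric sum.

Finally, (A.3) gives
$$\|\Delta_u\partial^j(\varphi_{JR}*T_Rf_l)\|\le cR^\alpha\|\Delta_u\varphi_{JR}\|_1\le cJ^{-\alpha}|u|^\alpha . \tag{A.4}$$
Fix $J$ so that these error coefficients sum to at most $\eta$. Convolution with $\varrho_{1/\nu}$ does not increase the norm, so $\|\Delta_u\partial^j\Lambda_\nu f_l\|\le(1+\eta)|u|^\alpha$.

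Jensen's inequality, in the form $n\Phi(|n^{-1}\sum s_lF_l|)\le\sum\Phi(|F_l|)$, gives the first assertion of (iv). The second is the case of one point, with each $\Phi$ replaced by $n\Phi$; the argument did not use $U(1)=1$.

*Proof of (ii).* For one point, the preceding argument used only monotonicity, translation invariance, Minkowski's inequality and (A.1). It therefore applies to the norm $\sup_{Q'}\|\cdot\|_{L^p(Q')}$. So for $f\in\mathscr H$ we have $\bar Tf\in2\mathscr H$ and, by (A.4), $\bar Sf-\bar Tf\in\eta\mathscr H$. Write
$$\Lambda_\nu f-f=\varrho_{1/\nu}*(\bar Sf-\bar Tf)+(\varrho_{1/\nu}*\bar Tf-\bar Tf)+(\bar Tf-f).$$

The first term contributes at most $\eta b(\psi)$ to $R_\psi(\cdot)(0)$. The second contributes $o(1)$ uniformly, by the equicontinuity in Lemma 2.1.

The third lies in $3\mathscr H$ and agrees on $B(8\nu)$ with a member of $\Pi_m$. Subtract that polynomial. The resulting function $g$ vanishes on $B(8\nu)$, so the growth bound in Lemma 2.1 gives $|g(t)|\le c(1+|t|)^{m+1}$. Thus $R_\psi g(0)=\psi*g(0)\to0$ uniformly.

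*Proof of (iii).* Let $H^{-a}$ be the usual inhomogeneous Sobolev space, whose norm is at most $\|\cdot\|_{-a}$. The operator $T_1$ is bounded on $H^{-a}$, and
$$|\omega|^{-a}|1-\hat\varphi(J\omega)|\le c_J(1+|\omega|)^{-a}.$$
Hence $S_1$ is bounded for $\|\cdot\|_{-a}$. Each $S_R$ is conjugate to $S_1$ by a dilation, and so has the same norm.

It therefore suffices to treat the dense set of $z$ with $\hat z\in C_c^\infty(\mathbb R^d\setminus\{0\})$. For such $z$, the coefficients of $P_Rz$, and hence $\|T_Rz-z\|_2$, decay faster than any power of $R$. Consequently
$$\|S_Rz-z\|_{-a}\le c_JR^a\|T_Rz-z\|_2+\|\varphi_{JR}*z\|_{-a}\to0 .$$
Convolution with $\varrho_{1/\nu}$ is a contraction tending strongly to the identity, and (iii) follows. ∎
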